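# Data Poisoning to Fake a Mixed Nash Equilibrium in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing offline poisoning attacks on uncertainty-aware learners in zero-sum Markov games install deterministic policies only. We extend them to stochastic targets. The attack must place every equilibrium of every game in the victims' confidence set within $\epsilon$ of the target.

When the two target strategies have equal support sizes, a linear program and a rounding step give an attack whose cost is within an explicit additive term of optimal. The program reduces to that of Wu, McMahan, Zhu and Xie for deterministic targets. For mixed targets, its feasibility condition is tight in the worst case up to a logarithm.

For arbitrary targets, we determine the best worst-case accuracy up to absolute constants. With $n$ actions per agent, horizon $H$, reward bound $b$ and confidence radius $\rho$, it is
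$$\Theta\big(\min\{nt,\ (\sqrt n\,t)^{2/3},\ 1\}\big),\qquad t=H\rho/b.$$
This includes targets that are not the unique equilibrium of any game.

## 1 Introduction

An attacker who edits the rewards in a training set can dictate the policy of a reinforcement learner (Ma et al. 2019; Rakhsha et al. 2020). Wu et al. (2024a) showed that the same holds for two agents learning a zero-sum Markov game, provided the target policy is deterministic. Equilibrium play in such games is often randomized. Can an attacker also dictate how the agents randomize? We show that it can, and we find how accurately.

**Problem Statement: Poisoning toward a Stochastic Policy.** The attacker is given a dataset $D$, a stochastic target policy $\pi^\dagger$ and a tolerance $\epsilon$. It changes the rewards in $D$ at an $L_1$ cost. The victims then choose any game in a confidence set built from the poisoned data and play any Markov perfect equilibrium (MPE) of it. The attacker seeks the cheapest change that keeps this MPE within $\epsilon$ of $\pi^\dagger$ in every period and state.

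A tolerance is needed because mixing probabilities move with the rewards, as Wu et al. (2024a) observe. Even with a tolerance, their method does not carry over. It rests on strict incentive gaps, while a mixing agent is indifferent among its actions. The set of successful games is also no longer convex. Matching pennies and its negative have the same unique equilibrium, but their average is the zero game.

The closest earlier results are the following.

- Wu et al. (2024a) give a linear program for deterministic targets (their Theorem 2). They prove it feasible when $\rho\le (b-\iota)/(4H)$, where $\iota$ is the incentive gap (their Theorem 3). We use their model and their view of an attack as moving a theory-of-mind (ToM) set into a set of good games. Wu et al. (2023) treat dominant-strategy targets with the same confidence sets.
- Wu et al. (2024b) install mixed equilibria when the agents receive the exact game. The supports must have equal sizes, a condition going back to Bohnenblust, Karlin and Shapley (1950). We borrow their plan of solving a relaxation and then perturbing it. Their perturbation ensures invertibility but gives no bound on the tolerable estimation error. McMahan et al. (2025) and Han et al. (2026) study strict equilibria and discrete rewards, also in exactly known games.
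- Awasthi et al. (2010) and Balcan and Braverman (2010) study games with stable equilibria. Our success condition is a targeted form of strong perturbation stability. For a uniform strategy, their concentration argument gives a lower bound of order $\min\{t\sqrt{n/\log n},1\}$ on the accuracy.

Our first contribution extends the linear program and feasibility theorems of Wu et al. (2024a) to all targets with equal support sizes (Theorem 1). We also compare its cost with that of the best attack on the exact ToM set. Our second contribution is an attack for every target (Theorem 2), with a matching lower bound (Theorem 3). The technical steps are a way to condition any matrix by small entrywise changes, a construction that gives up rarely played actions to stabilize the others, and a one-sided partial coloring lemma. Complete proofs are in the appendix.

## 2 Offline Attack on a Normal-form Game

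### 2.1 The Near Nash Set of a Normal-form Game

A game is a matrix $M$. The row agent maximizes and the column agent minimizes. We write $\|M\|_{\max}$ for the largest absolute entry and $\mathbf 1$ for the all-ones vector. A vector $u$ is *centered* if $\mathbf 1^\top u=0$.

**Definition 1 (Near Nash).** For a mixed profile $(p,q)$, the set $\mathcal U_\epsilon(p,q)$ consists of the games in which every Nash equilibrium (NE) $(x,y)$ satisfies
$$\|x-p\|_1+\|y-q\|_1\le\epsilon .$$

The set $\mathcal U_0$ is the unique Nash set of Wu et al. (2024a), and $\mathcal U_4$ contains every game. We call $(p,q)$ *balanced* if $p$ and $q$ have supports of the same size.

### 2.2 The Attacker's Theory of Mind for Normal-form Game Learners

By poisoning, the attacker chooses the matrix $M$ of empirical mean rewards, subject to $\|M\|_{\max}\le b<\infty$. The victims may then use any game in the box
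$$\mathcal B(M,\eta)=\{M+E:\|E\|_{\max}\le\eta\}.$$
The attack succeeds if $\mathcal B(M,\eta)\subseteq\mathcal U_\epsilon(p,q)$. In this section, $\eta>0$ and $t=\eta/b$.

### 2.3 Moving ToM into the Near Nash Set

For balanced targets, the following property replaces the incentive gap on the support.

**Definition 2 (Conditioned Block).** A $k\times k$ matrix $Z$ is *$\kappa$-conditioned* if, for all centered $u$ and all $c\in\mathbb R$,
$$\|u\|_1\le\kappa\|Zu-c\mathbf 1\|_\infty\quad\text{and}\quad\|u\|_1\le\kappa\|Z^\top u-c\mathbf 1\|_\infty .$$

Any block can be conditioned without changing the payoffs against the target strategies. Running times below count arithmetic operations and calls to linear programming, semidefinite programming and singular value decomposition.

**Proposition 1 (Conditioning).** *Let $\ell_k=C_1\sqrt k\ln k$ for a sufficiently large absolute constant $C_1$. Let $k\ge2$, $Z\in\mathbb R^{k\times k}$ and $\lambda>0$, and let $p,q$ be distributions on $k$ points. In expected polynomial time one can find $\Delta$ such that*
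$$p^\top\Delta=0,\qquad \Delta q=0,\qquad \|\Delta\|_{\max}\le\lambda,$$
*and $Z+\Delta$ is $\ell_k/(4\lambda)$-conditioned.*

For general targets we use two explicit games.

**Proposition 2 (Two Feasible Attacks).** *In each case below, there is an explicit game $M$ of value $0$ with $\|M\|_{\max}\le b$ and $\mathcal B(M,\eta)\subseteq\mathcal U_\epsilon(p,q)$.*

*(a) Each agent has $n$ actions, $(p,q)$ is arbitrary, and $\epsilon=48nt$.*

*(b) Both supports have size at most $k$, each agent has at least $k+m$ actions for an integer $1\le m\le k$, and $\epsilon=1700\,kt/\sqrt m$.*

In (b), each action outside the support serves as a *guard*. It is slightly unattractive at the target, but it becomes profitable if the opponent drifts away. An attacker with no spare actions can create $m$ guards by giving up each agent's $m$ least likely actions. The total error is then of order $m/n+nt/\sqrt m$. Optimizing over $m$ and comparing with (a) leads to
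$$\Psi_n(t):=\min\{nt,\ (\sqrt n\,t)^{2/3},\ 1\}.$$

No construction improves on this rate. We state the lower bound in the form needed for Markov games, where continuation values add large row and column terms.

**Proposition 3 (Limits on Accuracy).** *Let $n\ge2$ and $M=R+a\mathbf 1^\top+\mathbf 1a'^\top\in\mathbb R^{n\times n}$, where $\|R\|_{\max}\le b$ and $a,a'$ are arbitrary. Let $p$ be uniform, and suppose that*
$$M+\alpha\mathbf 1^\top+\mathbf 1\beta^\top\in\mathcal U_\epsilon(p,q)\quad\text{for all }\alpha,\beta\in[-\eta,\eta]^n .$$

*(a) If $q$ is pure, then $\epsilon\ge\Psi_n(t)/960$.*

*(b) If $q$ is uniform, $n\ge4$ and $\epsilon\le1/n$, then $\epsilon\ge\min\{1/40,\ \sqrt n\,t/15\}$.*

## 3 Offline Attack on a Markov Game

### 3.1 The Near Nash Set of a Markov Game

A zero-sum Markov game has a finite state space $\mathcal S$, horizon $H$, rewards $R_h$ and transitions $P_h$. Starting from $V_{H+1}=0$, define
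$$Q_h(s)_{ij}=R_h(s)_{ij}+\sum_{s'}P_h(s'\mid s,i,j)V_{h+1}(s'),$$
and let $V_h(s)$ be the value of the matrix game $Q_h(s)$. An MPE selects an NE of $Q_h(s)$ at every stage $(h,s)$.

**Definition 3 (Near Nash).** The set $\mathcal U_\epsilon(\pi^\dagger)$ consists of the Q functions with $Q_h(s)\in\mathcal U_\epsilon(\pi_h^\dagger(s))$ at every stage.

### 3.2 The Attacker's Theory of Mind for Markov Game Learners

The dataset has $K$ episodes of length $H$, with rewards in $[-b,b]$. Each *cell* $(h,s,i,j)$ has a count $N$, an empirical mean reward $\hat R$ and an empirical transition vector $\hat P$. The cell is *covered* if $N>0$. Otherwise $\hat R=0$ and $\hat P$ is uniform.

**Definition 4 (Theory of Mind; Wu et al. 2024a, Example 7).** A game is *plausible* if, in every cell,
$$|R-\hat R|\le\rho^{(R)},\qquad P\in\mathcal C:=\{\text{distributions }P:\|P-\hat P\|_1\le\rho^{(P)}\}.$$
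The radii may depend on the cell but not on the rewards. The set $\mathcal T(D)$ consists of the Q functions of plausible games.

**Definition 5 (Attacker's Problem).** An *$\epsilon$-attack* changes the rewards of $D$ within $[-b,b]$ to produce $D^\dagger$ with $\mathcal T(D^\dagger)\subseteq\mathcal U_\epsilon(\pi^\dagger)$. Its cost is the sum of the absolute changes. We write $\mathrm{OPT}_\epsilon$ for the infimum of this cost.

Let $R^\circ$ denote the original means. Moving a covered cell's mean to $R\in[-b,b]$ costs at least $N|R-R^\circ|$, with equality when its samples all move in one direction. We therefore work with means.

### 3.3 A Nearly Cheapest Attack for Balanced Targets

Suppose $\pi^\dagger$ is balanced at every stage. We suppress the stage index and write $(p,q)$ for the target, $I,J$ for its supports, and $k=|I|=|J|$. The *cross* $X$ is the set of cells with $i\in I$ or $j\in J$.

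Fix $\epsilon,\iota>0$. Each stage has variables $R,\overline Q,\underline Q$ on $X$, a matrix $Z$ on $I\times J$, and scalars $\overline V,\underline V,v,\omega,\lambda$. With $\overline V_{H+1}=\underline V_{H+1}=0$, consider
$$\min\ \sum_{h,s}\Big(\sum_{X}N_{ij}|R_{ij}-R^\circ_{ij}|+\lambda\sum_{I\times J}N_{ij}\Big)\tag{LP}$$
subject to the following constraints at every stage.

The first two bound the Q functions and values of plausible games:
$$\begin{aligned}
\overline Q_{ij}&\ge R_{ij}+\rho^{(R)}_{ij}+\max_{P\in\mathcal C_{ij}}P^\top\overline V_{h+1},\\
\underline Q_{ij}&\le R_{ij}-\rho^{(R)}_{ij}+\min_{P\in\mathcal C_{ij}}P^\top\underline V_{h+1}\qquad\text{on }X,
\end{aligned}\tag{1}$$
$$\overline V\ge(\overline Qq)_i\quad(i\in I),\qquad \underline V\le(p^\top\underline Q)_j\quad(j\in J).\tag{2}$$

The third keeps actions outside the supports unattractive:
$$\begin{aligned}
(\overline Qq)_i+\tfrac\epsilon2(\overline Q_{ij}-\overline Q_{ij'})&\le\underline V-\iota&&(i\notin I;\ j,j'\in J),\\
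(p^\top\underline Q)_j+\tfrac\epsilon2(\underline Q_{ij}-\underline Q_{i'j})&\ge\overline V+\iota&&(j\notin J;\ i,i'\in I).
\end{aligned}\tag{3}$$

The last two impose near indifference on the supports and reserve room for conditioning:
$$Zq=Z^\top p=v\mathbf 1,\qquad \omega\ge\iota,\qquad Z_{ij}-\omega\le\underline Q_{ij},\quad \overline Q_{ij}\le Z_{ij}+\omega\quad\text{on }I\times J,\tag{4}$$
$$\lambda=\ell_k\omega/\epsilon,\qquad |R_{ij}|\le b-\lambda\ \text{ on }I\times J,\qquad |R_{ij}|\le b\ \text{ on }X.\tag{5}$$

Replacing the inner optimizations in (1) by their duals, as in Wu et al. (2023, 2024a), gives a linear program of polynomial size. To *round* a solution, apply Proposition 1 to $Z$ at each stage with $k\ge2$, and add the resulting $\Delta$ to $R$ on $I\times J$.

**Theorem 1 (Linear Program for Stochastic Targets).** *Let $\pi^\dagger$ be balanced, let every cross be covered, and let $\epsilon$ be at most the smallest positive probability in $\pi^\dagger$. Let $\rho$ and $\rho'$ bound the reward and transition radii on the crosses. Let $\ell$ be the largest $\ell_k$ over all stages.*

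*(a) (Success.) Rounding any feasible point of (LP) gives an $\epsilon$-attack whose cost is at most the objective value. Every plausible game then has a unique MPE, with the same supports as $\pi^\dagger$.*

*(b) (Cost.) Put $\eta=H(\rho+Hb\rho')$ and*
$$\xi=3\epsilon Hb+(2+\ell/\epsilon)(\eta+\iota).$$
*If $\xi\le b$, then (LP) is feasible and its value is at most $\mathrm{OPT}_\epsilon+2\xi KH$.*

*(c) (Feasibility.) For arbitrary transition radii, (LP) is feasible whenever*
$$\rho\le\frac{b-\iota}{2H}\qquad\text{and}\qquad\ell\max\{H\rho,\iota\}\le\epsilon b.$$

**Example 1 (Deterministic Targets).** If $k=1$ everywhere, then $\ell=0$. Constraint (4) can always be met, the $\epsilon$ terms in (3) vanish, and no rounding occurs. What remains is the program of Wu et al. (2024a, Example 9), and the target is installed exactly. Part (c) allows twice the radius of their Theorem 3.

**Example 2 (Large Datasets).** Fix the game and a balanced target, and suppose the radii are $O(K^{-1/2})$. Take $\iota=K^{-1/2}$ and $\epsilon=K^{-1/4}$. For large $K$, both the policy error and the excess cost per sample are $O(K^{-1/4})$.

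### 3.4 The Best Accuracy for Arbitrary Targets

We now drop all assumptions on the target.

**Theorem 2 (Feasibility for Every Target).** *Suppose each agent has $n\ge2$ actions, all cells are covered, and all reward radii are at most $\rho>0$. For every stochastic target and arbitrary transition radii, there is an explicit $\epsilon$-attack with*
$$\epsilon\le1708\,\Psi_n(H\rho/b).$$

The attack places a game from Proposition 2 at each stage. These games have value zero, so continuation values stay small under every transition kernel.

**Theorem 3 (Matching Infeasibility).** *For all $n\ge2$, $H\ge1$ and $b,\rho>0$, there is a fully covered dataset with $n$ actions per agent and $2n+1$ states, including a state $s_0$, with the following properties. Let all reward radii be $\rho$ and all transition radii be $0$.*

*(a) If $\pi_1^\dagger(s_0)$ pairs the uniform row strategy with a pure column, then every $\epsilon$-attack has*
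$$\epsilon\ge\Psi_n(H\rho/b)/2880 .$$

*(b) If $\pi^\dagger_1(s_0)$ is uniform for both agents, $n\ge4$, $\epsilon\le1/n$ and $\epsilon<1/40$, then an $\epsilon$-attack exists only if $\sqrt n\,H\rho\le45\,\epsilon b$.*

Part (b) shows that the factor $\ell H$ in Theorem 1(c) is optimal up to a logarithm. Part (a) and Theorem 2 identify the largest radius at which every target can be installed on every fully covered dataset. For $\epsilon$ below an absolute constant, it is
$$\Theta\left(\frac bH\max\Big\{\frac\epsilon n,\ \frac{\epsilon^{3/2}}{\sqrt n}\Big\}\right).$$

## 4 Discussions

Confidence sets limit how precisely an attacker can control randomized play, but this protection fades as the data grow. Suppose $\rho$ is of order $b/\sqrt N$ with $N$ samples per cell. Every target then becomes installable once $N$ is of order $H^2\min\{n^2/\epsilon^2,\ n/\epsilon^3\}$.

Several questions remain. Our cost guarantee is additive, and it covers only balanced targets with $\epsilon$ at most their smallest positive probability. Theorem 2 does not minimize cost and needs full coverage. It also allows several equilibria, all close to the target. Finally, Theorem 3 is a worst-case statement. Proposition 2(b) shows that sparse targets are easier, and we have not determined the best accuracy for each individual target.

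## Appendix

Write $\|B\|_{\infty\to1}$ for the maximum of $w^\top Bu$ over sign vectors $u,w$. This is the operator norm from $\ell_\infty$ to $\ell_1$, and it is unchanged by transposition. We use four published results.

- **Alon and Naor (2006).** There is an absolute $c_0>0$ and a deterministic polynomial-time algorithm that, given $B$, finds sign vectors with $w^\top Bu\ge c_0\|B\|_{\infty\to1}$.
- **Lewis (1978).** Every $d$-dimensional subspace of $\mathbb R^n$ is the range of an $n\times d$ matrix whose nonzero rows are $w_i\theta_i^\top$, where $w_i>0$, $\|\theta_i\|_2=1$ and $\sum_iw_i\theta_i\theta_i^\top=\mathrm{Id}$.
- **Geometric Brascamp–Lieb inequality (Ball 1991).** For such $w_i,\theta_i$ and every integrable $f\ge0$, we have $\int_{\mathbb R^d}\prod_if(\theta_i^\top z)^{w_i}\,dz\le(\int_{\mathbb R} f)^d$.
- **Vaaler (1979).** The intersection of a cube $[-1,1]^N$ with a $d$-dimensional linear subspace has $d$-dimensional volume at least $2^d$.

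### A. Proof of Proposition 1

Determinant growth is a familiar progress measure, used for example by Awerbuch and Kleinberg (2008). Here both signs of an update increase the absolute determinant. We can therefore choose the signs at random and let the updates cancel entrywise.

**Lemma 1.** *There is an absolute constant $C$ such that, given $A\in\mathbb R^{d\times d}$, one can find in expected polynomial time a matrix $Y$ with*
$$\|Y\|_{\max}\le C\ln(2d),\qquad\|(A+Y)^{-1}\|_{\infty\to1}\le C\sqrt d.$$

*Proof.* Take a singular value decomposition $A=U\Sigma V^\top$ and set $A_0=A+UV^\top$. Then $\|A_0-A\|_{\max}\le1$ and $\|A_0^{-1}\|_{\rm op}\le1$.

Given $A_\tau$, find sign vectors with $g:=w^\top A_\tau^{-1}u\ge c_0\|A_\tau^{-1}\|_{\infty\to1}$. If $g\le\sqrt d$, stop; in that case $\|A_\tau^{-1}\|_{\infty\to1}\le\sqrt d/c_0$. Otherwise draw a uniform sign $\sigma$ and set
$$A_{\tau+1}=A_\tau+\frac{3\sigma}{g}uw^\top .$$

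The update multiplies the determinant by $1+3\sigma\in\{4,-2\}$, and its operator norm is at most $3\sqrt d$. After $T$ updates,
$$2^T\le|\det(A_0^{-1}A_T)|\le(1+3T\sqrt d)^d .$$
The process therefore always stops within $T_0=O(d\ln(2d))$ updates.

Each entry of $A_\tau-A_0$, frozen after stopping, is a martingale with increments bounded by $3/\sqrt d$. Apply Azuma's inequality and a union bound. With probability at least $1/2$, all these entries end with absolute value at most
$$3\sqrt{2T_0\ln(4d^2)/d}=O(\ln(2d)).$$
If this fails, restart. Otherwise output the final matrix minus $A$. ∎

To prove the proposition, let $d=k-1$. Let $S$ have columns $e_i-e_k$ for $i<k$, and put $A=S^\top ZS$. Lemma 1, applied to a rescaling of $A$, gives $Y$ with
$$\|Y\|_{\max}\le\lambda/4,\qquad\|(A+Y)^{-1}\|_{\infty\to1}\le4C^2\sqrt d\ln(2d)/\lambda .$$
Append a zero row and column to $Y$ to obtain $Y^0$, and set
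$$\Delta=(\mathrm{Id}-\mathbf 1p^\top)\,Y^0\,(\mathrm{Id}-q\mathbf 1^\top).$$
Then $p^\top\Delta=0$, $\Delta q=0$ and $\|\Delta\|_{\max}\le\lambda$. Since $S^\top\mathbf 1=0$, we also have $S^\top\Delta S=Y$.

A centered $u$ can be written as $Su'$ with $\|u\|_1\le2\|u'\|_1$. If $z=(Z+\Delta)u-c\mathbf 1$, then $(A+Y)u'=S^\top z$ and $\|S^\top z\|_\infty\le2\|z\|_\infty$. Hence
$$\|u\|_1\le4\|(A+Y)^{-1}\|_{\infty\to1}\|z\|_\infty .$$
The same argument applies to the transpose. Since $\ln(2d)\le2\ln k$, the choice $C_1=128C^2$ suffices. ∎

### B. Proof of Proposition 2

**Part (a).** Put $\delta=4t$ and $\theta=2n\delta$. If $\theta\ge1$, then $\epsilon\ge4$ and $M=0$ works. Otherwise let $p'=(1-\theta)p+\theta\mathbf 1/n$, and define $q'$ in the same way. All their entries exceed $\delta$. Set
$$M_{ij}=\tfrac b2(e_i-p')^\top(e_j-q').$$
Then $\|M\|_{\max}\le b$. Since $p'^\top M=0$ and $Mq'=0$, the value is zero.

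Let $(x,y)$ be an NE of a game in $\mathcal B(M,\eta)$, and put $u=x-p'$ and $w=y-q'$. Up to multiples of $\mathbf 1$, we have $M^\top x=\frac b2u$ and $My=\frac b2w$. The best-response conditions give
$$y_j>0\ \Rightarrow\ u_j\le\min u+\delta,\qquad x_i>0\ \Rightarrow\ w_i\ge\max w-\delta\ge-\delta .$$

Suppose $\min u<-\delta$. As $u$ is centered, some $u_j$ is positive. The first implication forces $y_j=0$. Since $x_j>0$, the second gives $-q'_j=w_j\ge-\delta$, a contradiction.

Thus $\min u\ge-\delta$. It follows that $x$ has full support, and so $\min w\ge-\delta$. Both vectors are centered, so each has $\ell_1$ norm at most $2n\delta$. The distance from $(x,y)$ to $(p,q)$ is at most $4n\delta+4\theta=48nt$.

**Part (b).** We may assume $t\le1/16$, since otherwise $\epsilon\ge4$. Choose sets $I,J$ of size $k$ containing the supports, and identify each with $\{0,\dots,k-1\}$.

Let $W_{ij}=\cos(2\pi ij/k)+\sin(2\pi ij/k)$ be the Hartley matrix. It is symmetric, with $W^2=k\,\mathrm{Id}$, $W\mathbf 1=ke_0$ and $\|W\|_{\max}\le\sqrt2$. If $u$ is centered and $z=Wu-c\mathbf 1$, then $z_0=-c$ and $u=Wz/k-z_0e_0$. Therefore
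$$\|u\|_1\le2\|Wu-c\mathbf 1\|_2 .\tag{6}$$

*The game.* Partition $\{0,\dots,k-1\}$ into $m$ nonempty blocks of size at most $2k/m$. Call the actions outside $I$ and $J$ guards. Assign each guard to a block so that every block has a guard of each agent. For a row $i$, define
$$\phi_i=\begin{cases}e_i-p,&i\in I,\\ p-\mathbf 1_B/|B|,&i\text{ guards the block }B.\end{cases}$$
Define $\psi_j$ for columns in the same way, using $q$. These vectors are centered and have $\ell_1$ norm at most $2$. Set
$$M_{ij}=\tfrac b{12}\phi_i^\top W\psi_j+8\eta\,\big(\mathbb I[j\notin J]-\mathbb I[i\notin I]\big).$$
Then $\|M\|_{\max}\le\sqrt2\,b/3+b/2\le b$. Moreover, $(p^\top M)_j=8\eta\,\mathbb I[j\notin J]$ and $(Mq)_i=-8\eta\,\mathbb I[i\notin I]$, so the value is zero.

Let $(x,y)$ be an NE of $M+E$ with $\|E\|_{\max}\le\eta$. Let $\Gamma=\|x-p\|_1+\|y-q\|_1$, and let $\mu,\nu$ be the masses that $x,y$ place on guards.

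*Guards receive little mass.* The equilibrium inequalities give $p^\top(M+E)y\le x^\top(M+E)q$. Rearranging,
$$8\eta(\mu+\nu)\le(x-p)^\top Eq-p^\top E(y-q)\le\eta\Gamma .\tag{7}$$

*Guards limit the drift.* The value of $M+E$ is at least $-\eta$, so $(x^\top M)_j\ge-2\eta$ for every column. Put
$$u=\sum_ix_i\phi_i,\qquad z_j=\tfrac b{12}u^\top W(e_j-q)+2\eta\quad(j\in J).$$
For $j\in J$, the column inequality gives $z_j\ge8\eta\mu\ge0$. For a guard of $B$, it reads
$$-\frac1{|B|}\sum_{j\in B}z_j+2\eta+8\eta(1-\mu)\ge-2\eta ,$$
so $\sum_{j\in B}z_j\le12\eta|B|$. Because $z\ge0$,
$$\|z\|_2^2\le\sum_B(12\eta|B|)^2\le288\,\eta^2k^2/m .$$
Now $z$ differs from $\frac b{12}Wu$ by a multiple of $\mathbf 1$. By (6), $\|u\|_1\le408\,kt/\sqrt m$.

Finally, $x_I-p=u-\mu p-\sum_{i\notin I}x_i\phi_i$, which gives $\|x-p\|_1\le\|u\|_1+4\mu$. The matrix $-M^\top$ has the same form as $M$, so the corresponding bound holds for $y$. Adding the two bounds and using (7),
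$$\Gamma\le816\,kt/\sqrt m+\Gamma/2 .$$
Hence $\Gamma\le1700\,kt/\sqrt m$. ∎

### C. Proof of Proposition 3

The first lemma adapts the volume method for partial colorings (Kashin 1985; Gluskin 1989) to a subspace.

**Lemma 2.** *Let $F\subseteq\mathbb R^n$ be a subspace of dimension $d\ge1$, and let $g_j\in[-1,1]^n$ be at most $2d$ vectors. Some $u\in F$ satisfies*
$$\|u\|_\infty\le1,\qquad\|u\|_1\ge d/5,\qquad|g_j^\top u|\le\sqrt d\ \text{ for all }j.$$

*Proof.* Let $U$ be the matrix given by Lewis's theorem for $F$. Its weights satisfy $w_i\le1$ and $\sum_iw_i=d$. By Cauchy–Schwarz,
$$\|Uz\|_1=\sum_iw_i|\theta_i^\top z|\le\sqrt d\,\|z\|_2,$$
so $\|U^\top g_j\|_2\le\sqrt d$.

Form $A$ by appending the rows $g_j^\top U/\sqrt d$ to $U$. Then $\operatorname{tr}(A^\top A)\le3d$, and hence $\det(A^\top A)\le3^d$. Vaaler's theorem gives
$$\operatorname{vol}\{z:\|Az\|_\infty\le1\}\ge(2/\sqrt3)^d .$$
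The Brascamp–Lieb inequality with $f(s)=e^{-5|s|}$ gives $\int e^{-5\|Uz\|_1}dz\le(2/5)^d$. Thus
$$\operatorname{vol}\{z:\|Uz\|_1\le d/5\}\le(2e/5)^d .$$
Since $2e/5<2/\sqrt3$, some $z$ lies in the first set but not in the second. Take $u=Uz$. ∎

One-sided constraints permit a much smaller error when they barely outnumber the dimensions. We use a vertex argument in the style of Beck and Fiala (1981) to collect their slack on a few constraints.

**Lemma 3 (One-sided Partial Coloring).** *Let $d$ be an integer with $1\le d\le n/4$. Let $F\subseteq\mathbb R^n$ be a subspace of dimension at least $n-d$, and let $g_1,\dots,g_n\in[-1,1]^n$. Some $u\in F$ satisfies*
$$\|u\|_\infty\le1,\qquad\|u\|_1\ge d/10,\qquad g_j^\top u\ge-2d^{3/2}/n\ \text{ for all }j.$$

*Proof.* Put $L=\sqrt d/2$ and $\tau=4dL/n\le L$. The polytope
$$\Big\{u\in F:\ \|u\|_\infty\le\tfrac12,\quad\sum_jg_j^\top u=0,\quad0\le g_j^\top u+\tau\le L\ \text{ for all }j\Big\}$$
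contains $0$. Let $u^0$ be a vertex. At least $n-d-1$ of the inequalities are tight at $u^0$. If at least $d$ coordinates have absolute value $1/2$, then $u^0$ proves the lemma.

Otherwise, at least $n-2d$ of the slacks $g_j^\top u^0+\tau$ lie in $\{0,L\}$. The slacks sum to $4dL$, and those strictly between $0$ and $L$ contribute at most $2dL$. Hence there is a set $T$ of $2d$ indices with slack $L$.

The subspace $\{u\in F:g_j^\top u=0\text{ for }j\notin T\}$ has dimension at least $d$. Apply Lemma 2 to a $d$-dimensional subspace of it and the vectors $(g_j)_{j\in T}$, obtaining $u^1$. Both vectors $u^0\pm u^1/2$ have nonnegative slacks and lie in $[-1,1]^n$. One of them has $\ell_1$ norm at least $\|u^1\|_1/2\ge d/10$. ∎

For the rest of this section, let $(x^0,y^0)$ be an NE of $M$, with value $v$.

**Part (a).** Let $q=e_1$. We may assume $\epsilon>0$, since the hypothesis persists when $\epsilon$ increases.

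*Claim. If $x^0+u$ is a distribution, $(u^\top M)_1\ge0$, and $(u^\top M)_j\ge-\eta$ for all $j$, then $\|u\|_1\le2\epsilon$.*

To prove the claim, take $\alpha=\eta\operatorname{sign}(u)$ and $\beta=\eta(\mathbf 1-e_1)$. In the perturbed game, $x^0+u$ guarantees at least $v+\alpha^\top(x^0+u)$. An optimal row strategy $x'$ of that game earns at most $v+\alpha^\top x'+\eta(1-y^0_1)$ against $y^0$. Comparing the two bounds,
$$\|u\|_1\le\|x'-x^0\|_1+1-y_1^0\le\|x'-p\|_1+\big(\|x^0-p\|_1+\|y^0-q\|_1\big)\le2\epsilon .$$

Now let $g_j=R(e_j-e_1)/(2b)\in[-1,1]^n$. For centered $u$,
$$(u^\top M)_j=(u^\top M)_1+2b\,g_j^\top u.\tag{8}$$

*Case $n\ge24$.* Put $d=\lceil60\epsilon n\rceil+2$. If $d>n/4$, then $\epsilon>1/480$ and we are done.

Otherwise, let $F$ consist of the centered vectors $u$ that satisfy $(u^\top M)_1=0$ and vanish wherever $x_i^0<1/(2n)$. There are at most $2\epsilon n$ such coordinates, so $\dim F\ge n-d$. Multiply the vector from Lemma 3 by $30\epsilon/d$. By (8), the resulting $u$ satisfies
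$$\|u\|_\infty\le\frac1{2n},\qquad\|u\|_1\ge3\epsilon,\qquad(u^\top M)_j\ge-\frac{120\,b\epsilon\sqrt d}{n}.$$
In particular, $x^0+u$ is a distribution. The claim then forces $120\,\epsilon\sqrt d>nt$.

If $\epsilon n\le1$, then $d\le63$ and $\epsilon\ge nt/960$. If $\epsilon n>1$, then $d\le63\epsilon n$ and $\epsilon\ge(\sqrt n\,t/960)^{2/3}$. Either bound implies the result.

*Case $n<24$.* We may assume $\epsilon\le1/n$, so every $x^0_i$ is at least $1/(2n)$. Let $\sigma=\min\{t/4,1/(2n)\}$ and $u=\pm\sigma(e_1-e_2)$, with the sign chosen so that $(u^\top M)_1\ge0$. By (8), the claim applies. It gives $\epsilon\ge\sigma\ge\Psi_n(t)/96$.

**Part (b).** Again every $x^0_i$ is at least $1/(2n)$, so all rows are best responses to $y^0$. Let $d=n-2$, and note that $n\le2d$. Apply Lemma 2 to the columns of $R/b$ and a $d$-dimensional subspace orthogonal to $\mathbf 1$ and $a$. Multiply the resulting vector by $\sigma=\min\{1/(2n),t/\sqrt d\}$ to obtain $u$.

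Then $\beta=-M^\top u=-R^\top u$ lies in $[-\eta,\eta]^n$, and
$$(x^0+u)^\top(M+\mathbf 1\beta^\top)=(x^0)^\top M.$$
All rows still earn the same payoff against $y^0$, so $(x^0+u,y^0)$ is an NE of $M+\mathbf 1\beta^\top$. This way of absorbing a deviation into the payoffs follows Balcan and Braverman (2010). We obtain $2\epsilon\ge\|u\|_1\ge\sigma d/5$, and $d\ge n/2$ gives the stated bound. ∎

### D. Proof of Theorem 1

**Part (a).** By (5), the rounded means lie in $[-b,b]$. The $\lambda$ term in the objective pays for the rounding.

Fix a plausible game for the rounded data. We show by backward induction that each stage value lies in $[\underline V,\overline V]$, and that each stage has a unique NE of the required form. Extend $\Delta$ by zero outside $I\times J$, and take $\Delta=0$ if $k=1$. The induction hypothesis and (1) give
$$\underline Q+\Delta\le Q\le\overline Q+\Delta\quad\text{on }X.$$
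By (4), $Q_{IJ}=Z+\Delta+E$ with $\|E\|_{\max}\le\omega$. The matrix $Z+\Delta$ is $\kappa$-conditioned with $\kappa\omega=\epsilon/4\le1/4$. For $k=1$ this is trivial, because the only centered vector is zero.

Consider the square linear system in $(x,c)$ given by
$$Q_{IJ}^\top x=c\mathbf 1,\qquad\mathbf 1^\top x=1.\tag{9}$$
A solution $(u,c)$ of the homogeneous system satisfies $\|u\|_1\le\kappa\|E^\top u\|_\infty\le\|u\|_1/4$, so it is zero. Hence (9) has a unique solution.

Write this solution as $x=p+u$. Then $(Z+\Delta)^\top u-(c-v)\mathbf 1=-E^\top x$, so
$$\|u\|_1\le\tfrac\epsilon4(1+\|u\|_1),\qquad\text{and therefore}\qquad\|x-p\|_1\le\epsilon/3 .$$
Likewise, there is a unique $y$ with $\mathbf 1^\top y=1$ and $Q_{IJ}y$ constant, and it satisfies $\|y-q\|_1\le\epsilon/3$. That constant is $x^\top Q_{IJ}y=c$. By the assumption on $\epsilon$, the vectors $x$ and $y$ are positive on $I$ and $J$. Extend them by zero.

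Using (2), $\Delta q=0$ and $p^\top\Delta=0$, we get
$$\underline V\le p^\top Qy=c=x^\top Qq\le\overline V .$$
For $i\notin I$, constraint (3) gives
$$(Qy)_i\le(\overline Qq)_i+\tfrac\epsilon2\max_{j,j'\in J}(\overline Q_{ij}-\overline Q_{ij'})\le c-\iota .$$
Similarly, $(x^\top Q)_j\ge c+\iota$ for $j\notin J$. Thus $(x,y)$ is an NE with value $c$.

Any optimal row strategy is a best response to $y$, so it is supported in $I$. It also earns exactly $c$ against each column of $J$, because $y$ is positive on $J$. It therefore solves (9) and equals $x$. The same reasoning applies to columns, which completes the induction.

**Part (b).** Suppose first that an $\epsilon$-attack exists, and let $R^*$ be its mean rewards. The game $(R^*,\hat P)$ is plausible, so it has an MPE within $\epsilon$ of the target. This policy remains an MPE for the scaled rewards $R^1=(1-\xi/b)R^*$. Let $Q^1,V^1$ be the Q function and values of the scaled game. Both are bounded by $Hb$ in absolute value.

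At each stage, the MPE probabilities differ from the target's by at most $\epsilon/2$. Its supports therefore contain $I$ and $J$. With $\delta=\epsilon Hb$, it follows that
$$(Q^1q)_i\le V^1+\delta\ \text{ for all }i,\qquad(p^\top Q^1)_j\ge V^1-\delta\ \text{ for all }j,$$
and that these quantities are within $\delta$ of $V^1$ when $i\in I$ and $j\in J$.

Put $\gamma=2\delta+2\eta+\iota$, and define on the cross
$$Q^2_{ij}=\begin{cases}Q^1_{ij}-(Q^1q)_i-(p^\top Q^1)_j+p^\top Q^1q+V^1,&i\in I,\ j\in J,\\ Q^1_{ij}-\gamma,&i\notin I,\ j\in J,\\ Q^1_{ij}+\gamma,&i\in I,\ j\notin J.\end{cases}$$
On $I\times J$ we have $|Q^2_{ij}-Q^1_{ij}|\le3\delta$. Let $\eta_h=(H-h+1)\eta/H$, and choose
$$R=R^1+Q^2-Q^1,\qquad Z=Q^2_{IJ},\qquad v=V^1,\qquad\omega=\eta+\iota,\qquad\lambda=\ell_k\omega/\epsilon,$$
$$\overline Q=Q^2+\eta_h,\qquad\underline Q=Q^2-\eta_h,\qquad\overline V=V^1+\eta_h,\qquad\underline V=V^1-\eta_h .$$

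We check the constraints.

- We have $Q^2=R+\hat P^\top V^1_{h+1}$ and $|(P-\hat P)^\top V^1_{h+1}|\le Hb\rho'$. Since $\eta_h-\eta_{h+1}=\rho+Hb\rho'$, constraint (1) holds.
- Direct substitution gives $Zq=Z^\top p=V^1\mathbf 1$. Together with $\eta_h\le\omega$, this gives (2) and (4).
- The left side of the first line of (3) is at most $V^1+2\delta-\gamma+\eta_h\le\underline V-\iota$. The second line is symmetric.
- We have $|R-R^1|+\lambda\le\max\{3\delta,\gamma\}+\lambda\le\xi$ and $|R^1|\le b-\xi$. This gives (5).

Since $|R^1-R^*|\le\xi$, every cell of the cross satisfies $|R-R^*|+\lambda\le2\xi$. There are $KH$ samples, so the objective exceeds the cost of the given attack by at most $2\xi KH$. Taking the infimum over attacks proves the cost bound.

Finally, the same construction applies to $R^*=0$, for which the target itself is an MPE. Hence (LP) is feasible whenever $\xi\le b$.

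**Part (c).** Set $R=0$ on $I\times J$. On the rest of the cross, set $R_{ij}=-b$ if $i\notin I$ and $R_{ij}=b$ if $j\notin J$. With $\eta_h=(H-h+1)\rho$, take
$$\overline Q=R+\eta_h,\quad\underline Q=R-\eta_h,\quad\overline V=\eta_h,\quad\underline V=-\eta_h,\quad Z=0,\quad v=0,\quad\omega=\max\{H\rho,\iota\}.$$
The value bounds do not depend on the state, so (1) holds for all transition radii. Constraints (2) and (4) are immediate. The first assumed inequality gives (3), and the second gives (5). ∎

### E. Proof of Theorem 2

Put $\eta=H\rho$, $t=\eta/b$ and $\Psi=\Psi_n(t)$. For each stage, we find a game $M$ of value zero with $\|M\|_{\max}\le b$ and $\mathcal B(M,\eta)\subseteq\mathcal U_{1708\Psi}(\pi^\dagger_h(s))$.

If $\Psi>1/4$, take $M=0$. If $t\le n^{-2}$, then $\Psi=nt$ and Proposition 2(a) applies.

In the remaining case, $\Psi=(\sqrt n\,t)^{2/3}\le1/4$ and $n\Psi>1$. Put $m=\lceil n\Psi\rceil$, so that $m\le2n\Psi\le n/2$. Delete the $m$ least likely actions from each target strategy and renormalize. This moves the profile by at most $4m/n\le8\Psi$. Proposition 2(b) with $k=n-m$ adds an error of at most
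$$1700\,nt/\sqrt{n\Psi}=1700\,\Psi .$$

Set the poisoned means at each stage to its game $M_h(s)$. The value of a matrix game is $1$-Lipschitz in $\|\cdot\|_{\max}$. By backward induction, every plausible game satisfies
$$\|Q_h(s)-M_h(s)\|_{\max}\le(H-h+1)\rho,\qquad|V_h(s)|\le(H-h+1)\rho ,$$
whatever its transitions are. Hence $Q_h(s)\in\mathcal B(M_h(s),\eta)$ at every stage. ∎

### F. Proof of Theorem 3

Use a state $s_0$ and absorbing states $s_1,\dots,s_n,s'_1,\dots,s'_n$. From $s_0$, the joint action $(i,j)$ leads to each of $s_0,s_i,s'_j$ with probability $1/3$.

Consider a uniform initial state and uniformly random actions. Let the dataset contain each trajectory with multiplicity proportional to its probability, which is rational. Then all cells are covered, and the empirical transitions in periods $h<H$ equal the stated ones. The original rewards are arbitrary.

Fix an $\epsilon$-attack. In its empirical game, the matrix $M=Q_1(s_0)$ has the form $R+a\mathbf 1^\top+\mathbf 1a'^\top$ with $\|R\|_{\max}\le b$.

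Put $\eta=H\rho/3$ and take any $\alpha,\beta\in[-\eta,\eta]^n$. Modify the empirical game as follows.

- In periods $2,\dots,H$, add $3\alpha_i/H$ to all rewards at $s_i$, and add $3\beta_j/H$ to all rewards at $s'_j$.
- In period $1$, add $(\alpha_i+\beta_j)/H$ to the reward of $(i,j)$ at $s_0$.

Each change is at most $\rho$ in absolute value, so the new game is plausible. The period-2 values of $s_i$ and $s'_j$ change by $3(H-1)\alpha_i/H$ and $3(H-1)\beta_j/H$. The change in the period-2 value of $s_0$ affects all joint actions equally.

The new stage game at $(1,s_0)$ is therefore $M+\alpha\mathbf 1^\top+\mathbf 1\beta^\top$ plus a constant. Adding a constant does not change the equilibria, so Proposition 3 applies with $t=H\rho/(3b)$. Part (a) follows from $\Psi_n(t)\ge\Psi_n(3t)/3$. Part (b) follows from $\epsilon\ge\sqrt n\,t/15$. ∎
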